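# The Resolution of Confusion Matrix Estimation in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely the confusion matrix of a class-weighted Bayes classifier can be estimated. Khim, Xu and Singh (2020) bound the error by the probability of a band of width $\epsilon$ around the decision boundary, plus a remainder $\delta$. We determine the optimal width. Suppose that the class probabilities are $\alpha$-Hölder in dimension $d$, and let $a=\alpha/(2\alpha+d)$. For a fixed number of classes, the optimal width has order
$$\Big(\frac{\log n}{n}\Big)^{a}\,\frac{\log(1/\delta)}{\log n}.$$
Thus the nearest neighbor band, including its logarithm, is optimal for every polynomially small remainder. For a fixed remainder, it is too wide by a factor of $\log n$. Unlike the uniform error, the optimal width also grows with the number of classes, until there are about $\log^2 n$ of them, and we determine this growth up to powers of $\log\log n$. As an application, we show that the minimax rate for estimating the Bayes risk is $n^{-a}(\log n)^{a-1}$.

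## 1 Introduction

Class-weighting is a common response to imbalanced data. A weighting is usually judged by precision, recall or F1 score, all of which are functions of the confusion matrix. The confusion matrix of the weighted Bayes classifier describes what a weighting can deliver with unlimited data, so it is natural to try to estimate it.

This target is discontinuous in the class probabilities, and any guarantee must forgive points close to the decision boundary. Khim, Xu and Singh (2020, Theorem 5) prove such a guarantee for plug-in estimates. We call the width of the forgiven band the *resolution* and the remaining additive error the *tolerance*. Their resolution is the uniform error of the regression estimate. For $k$-nearest neighbors (kNN) on the unit cube, this has order $(\log n/n)^a$.

They also give an example in which the error is comparable to the mass of a band of width of order $n^{-a}$ (their Proposition 2), and they read it as a matching lower bound up to logarithms. In that example, however, nearly all of the band's mass lies arbitrarily close to the boundary. It therefore does not exclude a narrower band.

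In this paper, we determine how narrow the band can be. First, for a fixed number of classes, we find the optimal resolution up to constants at every tolerance from order $n^{-1/2}$ to a small constant. At the small end of this range, no estimator improves on kNN. At the large end, the optimal resolution is finer than $n^{-a}$, the accuracy with which a class probability can be estimated at a single point. Second, we let the number of classes grow. The uniform error bound of Khim et al. does not depend on this number, but we show that the optimal resolution does.

Section 2 gives the notation and Section 3 the main results. Section 4 treats the Bayes risk, and Section 5 discusses what remains open. All proofs are in the appendices.

### 1.1 Related Work

Singh and Khim (2022) develop the binary case further. Their comparison of confusion matrices also uses a band whose width is the uniform error.

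The closest technical work concerns nonsmooth functionals. Lepski, Nemirovski and Spokoiny (1999) estimate the $L_1$ norm of a Hölder function in one-dimensional white noise at the rate $(n\log n)^{-a}$. Their lower bound is smaller by a power of $\log n$. Han, Jiao and Mukherjee (2020) show that $(n\log n)^{-a}$ is optimal over Besov balls with finite integrability index. We know of no work that closes the gap for Hölder balls. The Bayes risk is the classification analogue of the $L_1$ norm, and our sharp rate for it is strictly faster than $(n\log n)^{-a}$.

From Lepski et al. and from Cai and Low (2011) we take two ideas: unbiased estimation of an approximating polynomial, and priors with matching moments. Related methods apply to binomial mixtures (Vinayak et al., 2019), including their threshold functionals (arXiv:2612.48663). In those problems the number of observations per unit is given, whereas here we can choose a spatial scale. Our upper bound comes from using many scales at once, with a polynomial degree that decreases at finer scales. The telescoping is in the spirit of multilevel Monte Carlo (Giles, 2008), and our signed weights act like a deconvolution kernel (Stefanski and Carroll, 1990).

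For many classes, we use the approximate degree of the AND function (Nisan and Szegedy, 1994) and its dual form, bounded indistinguishability (Bogdanov et al., 2016). Our two-stage prior is a statistical version of dual block composition; see Bun and Thaler (2022). Estimating the frequency of a conjunction from noisy bits is also the subject of population recovery (Polyanskiy, Suresh and Wu, 2017).

## 2 Setup

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times[C]$ and write $\eta_c(x)=\mathbb P(Y=c\mid X=x)$. We use the conditions under which Khim et al. bound the uniform error, with $0<\alpha\le1\le d$.

**Assumption 1.**

- (a) The metric space $(\mathcal X,\rho)$ is totally bounded.
- (b) Every open ball of radius $r\le r^*$ has $P_X$-mass at least $p_*r^d$.
- (c) For all $c,x,x'$, we have $|\eta_c(x)-\eta_c(x')|\le L\rho(x,x')^\alpha$.

Estimators may be randomized, and they may use the metric space and these constants. They do not know $P_X$. We set
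$$a=\frac{\alpha}{2\alpha+d}\le\frac13,\qquad r_n=\Big(\frac{\log n}{n}\Big)^a .$$

The letter $A$ denotes a positive constant that may change from line to line. Constants depend only on those in Assumption 1 and on quantities declared fixed. All results are for $n$ larger than such a constant.

### 2.1 The Confusion Matrix

For a positive weight vector $q$ and $v\in\mathbb R^C$, define the margin
$$\Delta_{q,c}(v)=\frac{q_cv_c-\max_{j\ne c}q_jv_j}{q_c+q_{\max}} .$$
It is $1$-Lipschitz for $\|\cdot\|_\infty$. The population entries $\mathrm{TP}_c(q)$, $\mathrm{FP}_c(q)$, $\mathrm{FN}_c(q)$ and $\mathrm{TN}_c(q)$ are the four numbers
$$T=\mathbb P\big(Y\in I,\ \Delta_{q,c}(\eta(X))\in H\big),$$
where $I$ is $\{c\}$ or its complement, and $H$ is $[0,\infty)$ or its complement.

### 2.2 Error Measures

An estimate $\hat T$ has resolution $\epsilon$ and tolerance $\delta$ if
$$|\hat T-T|\le\mathbb P\big(Y\in I,\ |\Delta_{q,c}(\eta(X))|\le\epsilon\big)+\delta. \tag{1}$$
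The band in (1) is that of Khim et al., without their enlargement for discretized weights and without their factor of $3$. Our lower bounds allow any constant factor and concern a single entry.

**Definition 1.** Let $B\ge1$, let $d$ be an integer, let $X$ be uniform on $[0,1]^d$, and let $q=(1,\dots,1)$. The pair $(\epsilon,\delta)$ is *$B$-unattainable* if, for every estimator, there is an $\eta$ satisfying Assumption 1(c) under which
$$|\widehat{\mathrm{FP}}_1-\mathrm{FP}_1(q)|>B\,\mathbb P\big(|\Delta_{q,1}(\eta(X))|\le\epsilon\big)+\delta$$
with probability greater than $1/4$.

## 3 Main Results

### 3.1 A Fixed Number of Classes

We begin with the upper bound.

**Theorem 1.** *Fix $C\ge 2$. There is a constant $A$ such that, for each $\delta\in[An^{-1/2},1/2]$, some estimator has the following property under Assumption 1. With probability at least $3/4$, inequality (1) holds with*
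$$\epsilon=A\,r_n\,\frac{\log(1/\delta)}{\log n}$$
*simultaneously for all weights, all classes and all four entries.*

The estimator is an empirical confusion matrix with signed sample weights. To explain the gain, let $\delta$ be fixed. A pilot estimate locates $\eta(x)$ to within $r_n$, and a polynomial of degree $K$ on this window resolves distances of order $r_n/K$. Reducing the smoothing bias to this level requires much smaller neighborhoods, where the noise is large.

We therefore write $\eta(x)$ as a sum of increments between successive neighborhood sizes. Hölder continuity bounds the $j$th increment by a multiple of $r_n2^{-j}$ at every point, so degree of order $K2^{-j/2}$ suffices for it. The variance is then $e^{O(K)}$, which allows $K\asymp\log n$.

#### 3.1.1 Lower Bounds

**Theorem 2.** *Fix $B\ge1$. There are constants $A,\delta_0>0$ such that, for all $C\ge2$ and $\delta\in[1/n,\delta_0]$, the pair $(\epsilon,\delta)$ with*
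$$\epsilon=\frac{r_n}{A}\,\frac{\log(1/\delta)}{\log n}$$
*is $B$-unattainable.*

Hence resolution of order $r_n$ is necessary even at tolerance $n^{-0.001}$. At a small fixed tolerance, the optimal resolution has order $n^{-a}(\log n)^{a-1}$.

### 3.2 Many Classes

We now fix the tolerance and let $C$ depend on $n$ arbitrarily. Define
$$\bar C=\min\{C,\log^2n\},\qquad \Gamma=\log(2\bar C),\qquad \epsilon_{n,C}=\frac{r_n}{\log n}\,\bar C^{(1-3a)/2}.$$

**Theorem 3.** *Fix $\delta\in(0,1/2]$ and $Q\ge1$. There is a constant $A$, independent of $C$, with the following property. For every $q\in[1,Q]^C$, every class and every entry, some estimator satisfies (1) with $\epsilon=A\Gamma^2\epsilon_{n,C}$, with probability at least $3/4$ under Assumption 1.*

#### 3.2.1 Lower Bounds

**Theorem 4.** *Fix $B\ge1$. There are constants $A,\delta_0>0$, independent of $C$, such that $\big(\epsilon_{n,C}/(A\Gamma^2),\ \delta_0\big)$ is $B$-unattainable for every $C\ge2$.*

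Two effects compete. A class is predicted when it beats all of its rivals, and approximating a conjunction of $C$ comparisons multiplies the degree by $\sqrt C$. On the other hand, $C$ nearly tied classes each have variance of order at most $1/C$. The net exponent $(1-3a)/2$ is positive unless $\alpha=d=1$.

For $C\ge\log^2n$, the optimal resolution is therefore $(n\log^2n)^{-a}$, up to a factor of order $(\log\log n)^2$ in either direction.

## 4 Application to the Bayes Risk

The $q$-Bayes risk is $R_q^*=\mathbb E\,\phi_q(\eta(X))$, where $\phi_q(v)=\sum_cq_cv_c-\max_cq_cv_c$. Since $\phi_q$ is Lipschitz, no band has to be forgiven.

**Theorem 5.** *Fix $C\ge2$. There is a constant $A$ such that the following hold.*

*(a) For every $q$ with $q_{\max}\le1$, some estimator satisfies $|\hat R-R_q^*|\le Ar_n/\log n$ with probability at least $3/4$ under Assumption 1.*

*(b) Let $X$ be uniform on $[0,1]^d$ and $q=(1,\dots,1)$. For every estimator, some $\eta$ satisfying Assumption 1(c) gives $|\hat R-R_q^*|>r_n/(A\log n)$ with probability greater than $1/4$.*

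## 5 Discussion

For a fixed number of classes, our results settle how far the band of Khim et al. can be narrowed. The possible gain is logarithmic, and we do not propose our estimator for practical sample sizes.

Several questions remain. Theorems 3 and 4 differ by powers of $\log\bar C$. Theorem 3 treats one weight vector at a time, with bounded ratios, whereas Theorem 1 is uniform over all weights. Finally, we do not treat adaptation to $\alpha$, smoothness above one, or the white noise model.

## References

A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Bun and J. Thaler. Approximate degree in classical and quantum computing. *Foundations and Trends in Theoretical Computer Science*, 2022.

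T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

*Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* arXiv:2612.48663.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 2020.

J. Khim, Z. Xu and S. Singh. Multiclass classification via class-weighted nearest neighbors. arXiv:2004.04715, 2020.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

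Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

S. Singh and J. Khim. Optimal binary classification beyond accuracy. *NeurIPS*, 2022.

L. A. Stefanski and R. J. Carroll. Deconvolving kernel density estimators. *Statistics*, 21, 1990.

R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## Appendix A: The Multiscale Estimator

We first construct the estimator for one class at one point, and then explain how to obtain its inputs from the sample. The facts (T1)–(T7) are stated in Appendix D.

### A.1 One Class at One Point

We use a generalized Jackson kernel.

**Lemma 1.** *For integers $\ell,N\ge1$, let $\kappa(y)$ be proportional to $\{\sin(Ny/2)/(N\sin(y/2))\}^{2\ell}$, scaled so that $\kappa/(2\pi)$ is a density on $[-\pi,\pi]$. Let $\xi$ have this density. Then $\kappa(y)=\sum_{|\omega|\le\ell N}\kappa_\omega e^{i\omega y}$ with $|\kappa_\omega|\le1$, and*
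$$\mathbb P(|\xi|>y)\le\big(8/(Ny)\big)^\ell\qquad(y>0).$$

*Proof.* The square of the ratio is a multiple of the Fejér kernel, which has degree $N-1$. The coefficients are bounded by one because $\kappa/(2\pi)$ is a density.

The ratio is at least $2/\pi$ for $|y|\le\pi/N$, and its absolute value is at most $\pi/(N|y|)$ on $[-\pi,\pi]$. Thus, for $z\ge1$,
$$\mathbb P(|\xi|>\pi z/N)\le(\pi/2)^{2\ell}\int_z^\infty x^{-2\ell}\,dx\le\big(\pi^2/(4z)\big)^\ell .$$
The last bound is trivial for $z<1$. The result follows from $\pi^3/4<8$. ∎

The next lemma is the main step. It produces a value $V$ and a signed weight $W$ that behave, in expectation, like an observation of $\mu$ with error of order $M/N$.

**Lemma 2.** *Let $s=1+d/\alpha$. There are constants $A_0,A_1\ge1$ with the following property. Let $\ell\ge1$ and $J\ge3$ be integers, and put $N=2^J$ and $K=\ell N$. Let $0<M\le v$ and*
$$k_j\ge A_0vKM^{-2}2^{-sj}\qquad(0\le j\le J).$$
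*There is a randomized function $(V,W)$ of independent counts with laws $\mathrm{Poisson}(k_j\mu_j)$ such that the following holds. Whenever $\mu_j\le v$ and $|\mu_j-\mu|\le M2^{-j}$ for all $j$, there is a random variable $V^\circ$ with*

1. *$\mathbb EW^2\le e^{A_1K}$;*
2. *$|\mathbb E[W\phi(V)]-\mathbb E\phi(V^\circ)|\le e^{-\ell\sqrt N}$ for all measurable $\phi$ with $|\phi|\le1$;*
3. *$\mathbb P(|V^\circ-\mu|>yM/N)\le(50/y)^\ell$ for all $y>0$.*

*In particular, $\mathbb P(|V^\circ-\mu|>136M/N)\le e^{-\ell}$.*

*Proof.* **Construction.** By Poisson thinning, split each count into three independent parts of equal mean. Split the second and third parts further into $30K$ pieces each. After normalization, each part or piece at level $j$ is an unbiased estimate of $\mu_j$. A normalized piece has variance at most $90Kv/k_j$.

Let $u$ be the normalized first part at level $0$. Define
$$\theta_0=\frac{\mu_0-u}{M},\qquad\theta_j=\frac{\mu_j-\mu_{j-1}}M\quad(j\ge1),\qquad\theta=\sum_{j=0}^J\theta_j=\frac{\mu_J-u}M .$$
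For $j\ge1$, we have $|\theta_j|\le3\cdot2^{-j}$. By (T1) and $M\le v$, a sufficiently large $A_0$ gives
$$\|\theta_0\|_{60K}\le \frac AM\Big(\sqrt{\frac{Kv}{k_0}}+\frac K{k_0}\Big)\le\frac1e. \tag{2}$$

For $l\le30K$, form $Z_{j,l}$ as follows. Take the $l$th normalized piece of the second part at level $j$, subtract the $l$th normalized piece of the third part at level $j-1$, and divide by $M$. When $j=0$, subtract $u$ instead. Given $u$, the $Z_{j,l}$ are independent with means $\theta_j$. Their variances are at most $2^{sj}$ if $A_0\ge180$.

Set $K_j=\lceil30K2^{-j/2}\rceil\le 30K$ and
$$F(\omega)=\prod_{j=0}^J\ \sum_{r=0}^{K_j-1}\frac{(i\omega)^r}{r!}Z_{j,1}\cdots Z_{j,r}.$$
Draw an independent $U$ uniformly from $[-\pi,\pi)$, and define
$$V=u+MU,\qquad W=\operatorname{Re}\sum_{|\omega|\le K}\kappa_\omega e^{-i\omega U}F(\omega).$$

**Bounding the variance.** For $r\le30K$, we have
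$$\|Z_{j,1}\cdots Z_{j,r}\|_2\le(2^{1+sj/2})^r .$$
For $j\ge1$, this follows from independence. For $j=0$, conditioning on $u$ bounds the norm by $\|1+|\theta_0|\|_{2r}^r$, and (2) applies.

Since $2^{1+sj/2}K\le2^{(s+1)j/2}K_j$, the $j$th factor of $F(\omega)$ has $L_2$ norm at most
$$\sum_{r<K_j}\frac{(2^{(s+1)j/2}K_j)^r}{r!}\le2^{(s+1)jK_j/2}e^{K_j}$$
for $|\omega|\le K$. The factors are independent. Moreover $K_j\le31K2^{-j/2}$, so $\sum_j(j+1)K_j\le AK$. Hence $\|W\|_2\le(2K+1)e^{AK}$, which proves part 1.

**Bounding the bias.** Given $u$, the mean of the $j$th factor is a Taylor polynomial of $e^{i\omega\theta_j}$. Its error is at most $e_j=(K|\theta_j|)^{K_j}/K_j!$. For $j\ge1$,
$$e_j\le(3eK2^{-j}/K_j)^{K_j}\le e^{-K_j},$$
and (2) gives $\mathbb Ee_0\le e^{-K_0}$. We also have
$$\big|\mathbb E[W\mid u,U]-\kappa(\theta-U)\big|\le(2K+1)\Big(\prod_j(1+e_j)-1\Big).$$
Only $e_0$ is random, and $K_j\ge30\ell\sqrt N$ for all $j\le J$. So the right side has expectation at most $2(2K+1)(J+1)e^{-30\ell\sqrt N}$.

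Let $\xi$ be an independent draw as in Lemma 1, and let $U^\circ\in[-\pi,\pi)$ be congruent to $\theta+\xi$ modulo $2\pi$. Since $\kappa$ is even and periodic,
$$\mathbb E[\kappa(\theta-U)\phi(u+MU)]=\mathbb E\phi(u+MU^\circ).$$
Put $V^\circ=u+MU^\circ$ if $|\theta_0|\le1$, and $V^\circ=\mu$ otherwise. By (2), the second case has probability at most $e^{-60K}$. Part 2 follows from
$$2(2K+1)(J+1)e^{-30\ell\sqrt N}+2e^{-60K}\le e^{-\ell\sqrt N}.$$

**Localization.** Suppose that $|\theta_0|\le1$, so that $|\theta|\le2+1/N<\pi-1$. If $|\xi|\le1$, then $V^\circ=\mu_J+M\xi$. Otherwise $|V^\circ-\mu_J|\le6M\le6M|\xi|$. In every case, therefore,
$$|V^\circ-\mu|\le M/N+6M|\xi|.$$
For $y\ge50$, Lemma 1 bounds the probability in part 3 by $(48/(y-1))^\ell\le(50/y)^\ell$. For smaller $y$, the claim is trivial. ∎

### A.2 Obtaining the Counts

For small $b>0$, choose $r$ with $L(2r)^\alpha=b$. Let $\Pi_b$ be the Voronoi partition of a maximal $r$-separated set. Each cell has diameter at most $2r$ and contains an open ball of radius $r/2$. Its mass is therefore at least
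$$p_b:=p_*(r/2)^d\asymp b^{d/\alpha}.$$
Let $\eta^b(x)$ be the law of $Y$ given that $X$ lies in the cell of $x$. Then $\|\eta^b(x)-\eta(x)\|_\infty\le b$.

All subsamples below are disjoint. Set aside $m=\lfloor n^{1/10}\rfloor$ observations, which we call *queries*. We call a quantity *polylogarithmic* if it lies between $(\log n)^{-A}$ and $(\log n)^A$.

**Lemma 3.** *Take a subsample of size $n'$, and suppose that $n'/n$ and $n^ab$ are polylogarithmic. Let $k=n'p_b/8$. Let each query draw an independent $\mathrm{Poisson}(k)$ number of unused labels from the subsample points in its cell of $\Pi_b$, and record their class counts.*

*Outside an event of probability $O(n^{-1/40})$, this procedure coincides with an ideal experiment in which the queries, together with their counts, are i.i.d. In that experiment, given a query $(X,Y)$, its counts are independent with laws $\mathrm{Poisson}(k\eta_c^b(X))$.*

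*Proof.* Extend the subsample to an infinite sequence. The labels in the different cells then form independent infinite i.i.d. lists. Reading successive unused entries from these lists gives the ideal experiment. The two procedures agree unless a cell runs out of labels.

Since $k$ is at least a positive power of $n$, Chernoff bounds give the following with probability $1-O(1/n)$. Each query requests at most $2k$ labels, and each cell $E$ contains at least $n'P_X(E)/2$ subsample points.

On this event, a cell can run out only if it receives more than $2P_X(E)/p_b\ge2$ queries. Such a cell has $P_X(E)\le mp_b$ and contains two queries. The probability that one exists is at most
$$m^2\sum_{E:\,P_X(E)\le mp_b}P_X(E)^2\le m^3p_b .$$
Finally, $m^3\le n^{3/10}$, and $p_b\le n^{-1/3}(\log n)^A$ because $ad/\alpha\ge1/3$. ∎

A *run* with parameters $(\ell,N,v)$ uses a subsample of size $n'$ and sets
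$$K=\ell N,\qquad M=(A_2vK/n')^a. \tag{3}$$
For each $j\le J$, it applies Lemma 3 with $b=M2^{-j}$ to $\lfloor n'2^{-j-1}\rfloor$ of these observations. This gives $k_j\ge n'M^{d/\alpha}2^{-sj}/A$. Since $1/a=2+d/\alpha$, a large constant $A_2$ ensures the condition on $k_j$ in Lemma 2.

In the ideal experiment, each query thus receives conditionally independent pairs $(V_c,W_c)$, one for each class. Lemma 2 applies with $\mu=\eta_c(X)$ whenever $v\ge\min\{1,\eta_c(X)+M\}$.

In every run below, $\ell$, $N$, $v$ and $n'/n$ are polylogarithmic. We also apply Lemma 3 only polylogarithmically many times. We may therefore work in the ideal experiment at a cost of $o(1)$ in probability.

Finally, let the *pilot* $\tilde\eta$ be the vector of class frequencies on the cells of $\Pi_{r_n}$, computed from a quarter of the sample. With probability $1-o(1)$, each of these at most $n$ cells contains at least $\log n/(Ar_n^2)$ points. By (T2) and a union bound, with probability $1-o(1)$,
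$$\sup_x\|\tilde\eta(x)-\eta(x)\|_\infty\le A_3r_n, \tag{4}$$
where $A_3$ does not depend on $C$. Whenever we use the pilot, we condition on it and assume (4).

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Consider the events $\{(y,v):y\in I,\ \Delta_{q,c}(v)\in H\}$ as $q,c,I,H$ vary. On $m$ points, each comparison $v_c\ge(q_j/q_c)v_j$ has at most $2m+1$ patterns. The family therefore has at most $4C(2m+1)^{C-1}$ traces. In particular, its VC dimension is bounded in terms of $C$.

Let $\gamma_1=1/(40CA_1)$ and $\gamma=\gamma_1/16$.

**Small tolerance.** Suppose that $\delta<n^{-\gamma}$. Average $\mathbf 1\{Y\in I,\ \Delta_{q,c}(\tilde\eta(X))\in H\}$ over a fresh quarter of the sample. By (4), the estimated margin has the correct sign outside the band of width $A_3r_n$. By (T3), the uniform sampling error is at most $An^{-1/2}$ with probability at least $0.9$. Since $\log(1/\delta)/\log n\ge\gamma$, the theorem follows in this case.

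**Larger tolerance.** Suppose that $\delta\ge n^{-\gamma}$. Set $\ell=\lceil\log(2^{C+2}/\delta)\rceil$, and let $N$ be the largest power of two with $\ell N\le\gamma_1\log n$. Then $N\ge8$ and $K\asymp\log n$.

Perform one run with $v=1$ and $n'=\lfloor n/4\rfloor$. By (3), $M\asymp r_n$, and so
$$\epsilon:=136M/N\le Ar_n\log(1/\delta)/\log n .$$
For each query, put $V=(V_c)_{c\le C}$ and $W=\prod_cW_c$. Let $\hat T$ be the average over the queries of
$$W\,\mathbf 1\{Y\in I,\ \Delta_{q,c}(V)\in H\}.$$

Condition on a query. By Lemma 2, each signed measure $\phi\mapsto\mathbb E[W_c\phi(V_c)]$ is within $\zeta=e^{-\ell\sqrt N}$ of the law of $V_c^\circ$ in total variation norm. Taking products gives
$$|\mathbb E[W\phi(V)]-\mathbb E\phi(V^\circ)|\le\big((1+\zeta)^C-1\big)\sup|\phi|\le2^C\zeta\sup|\phi|, \tag{5}$$
where $V^\circ$ has independent coordinates $V_c^\circ$.

With probability at least $1-Ce^{-\ell}$, we have $\|V^\circ-\eta(X)\|_\infty\le\epsilon$. On this event, the margins of $V^\circ$ and $\eta(X)$ have the same sign unless $X$ is in the band. The bias of $\hat T$ is therefore at most the band probability in (1) plus
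$$(2^C+C)e^{-\ell}\le\delta/2 .$$

Finally, $\mathbb EW^2\le e^{CA_1K}\le n^{1/40}$. By (T3),
$$\mathbb E\sup_{q,c,I,H}|\hat T-\mathbb E\hat T|\le A\sqrt{\frac{n^{1/40}\log n}{m}}\le n^{-1/30}=o(\delta).$$
Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 3

Write $\Delta=\Delta_{q,c}(\eta(X))$ and $\epsilon=A\Gamma^2\epsilon_{n,C}$, with $A$ large. For each query, we construct a statistic $\Omega$ with three properties, conditionally on the query:

- Its second moment is at most $n^{1/40}$.
- Its mean lies in $[-\delta/2,1+\delta/2]$.
- If $|\Delta|>\epsilon$, its mean is within $\delta/2$ of $\mathbf 1\{\Delta\ge0\}$.

We then average $\mathbf 1\{Y\in I\}\Omega$ or $\mathbf 1\{Y\in I\}(1-\Omega)$ over the queries, according to $H$. Chebyshev's inequality gives (1).

Set $C_*=\min\{C,\log^2n/(\log\log n)^3\}$ and $p=\max_j\tilde\eta_j(X)$. The construction depends on the size of $p$.

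**Case 1: $p\ge1/C_*$.** Let $v$ be the integer power of two in $[2p,4p)$, and define
$$S=\lceil8Q/v\rceil,\qquad D=\big\lceil\sqrt{10S/\delta}\big\rceil,\qquad\ell=\lceil\log(100(S+1)/\delta)\rceil .$$
Let $N$ be the largest power of two with $\ell ND\le\gamma\log n$, where $\gamma=1/(80(1+A_1))$. Since $\ell D\le A\Gamma\sqrt{C_*}=o(\log n)$, we have $N\ge8$ and $K\asymp\sqrt v\log n$.

There are $O(\Gamma)$ possible values of $v$. Perform a run for each, with $n'\asymp n/\Gamma$, and let each query use the run for its own value. By (4), $\eta_j(X)+M\le v$ for all $j$, so Lemma 2 applies. Using (3), $\ell\le A\Gamma$, $v\ge1/\bar C$ and $a\le1/3$, we obtain
$$\frac{136M}{N}\le A\Gamma^{1+a}\Big(\frac vn\Big)^aK^{a-1}\le A\Gamma^2\frac{r_n}{\log n}\,v^{-(1-3a)/2}\le\epsilon .$$

Let $\mathcal J=\{j\ne c:\tilde\eta_j(X)\ge p/(2Q)\}$, which has at most $S$ elements. If $\Delta<0$, then any maximizer of $q_j\eta_j(X)$ belongs to $\mathcal J$. Indeed, its class probability is at least $\max_j\eta_j(X)/Q$, and the error in (4) is $o(p)$.

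Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Let $f$ be the multilinear polynomial that agrees on $\{0,1\}^{\mathcal J}$ with
$$\mathsf T_D\Big(\frac{S+1-\sum_jz_j}{S}\Big)\Big/\mathsf T_D\Big(1+\frac1S\Big).$$
It has degree at most $D$, and $f(0)=1$. Since $\mathsf T_D(1+1/S)\ge1+D^2/S$, we have $|f|\le\delta/10$ at all other vertices. Define
$$\Omega=W_c\,f\Big(\big(W_j\mathbf 1\{q_jV_j>q_cV_c\}\big)_{j\in\mathcal J}\Big).$$

The polynomial $f$ has at most $(S+1)^D$ monomials. By inclusion–exclusion, each coefficient has absolute value at most $2^D$. Independence and $\log(2S+2)\le K$ give
$$\mathbb E\Omega^2\le(2S+2)^{2D}e^{A_1K(D+1)}\le e^{2(1+A_1)KD}\le n^{1/40}.$$

For the mean, let $\zeta=e^{-\ell}\le\delta/(100(S+1))$. Put
$$z_j(y)=\mathbb E[W_j\mathbf 1\{q_jV_j>q_cy\}],\qquad g(y)=f(z(y)).$$
Multilinearity gives $\mathbb E\Omega=\mathbb E[W_cg(V_c)]$.

The value $f(z)$ is the integral of $f$ over the vertices against the product of the signed measures $(1-z_j,z_j)$. By Lemma 2, $z_j(y)$ is within $\zeta$ of $\mathbb P(q_jV_j^\circ>q_cy)$. Taking the $V_j^\circ$ to be independent, we get
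$$\big|g(y)-\mathbb P(q_jV_j^\circ\le q_cy\text{ for all }j\in\mathcal J)\big|\le(1+2\zeta)^S-1+\frac\delta{10}\le\frac{\delta}{25}+\frac\delta{10}.$$
In particular, $|g|\le2$. Applying Lemma 2 to class $c$ now shows that $\mathbb E\Omega$ is within $\delta/5$ of
$$\mathbb P(q_jV_j^\circ\le q_cV_c^\circ\text{ for all }j\in\mathcal J).$$

With probability at least $1-(S+1)\zeta$, all these $V_j^\circ$ and $V_c^\circ$ are within $\epsilon$ of their targets. So if $|\Delta|>\epsilon$, the displayed probability is within $\delta/100$ of $\mathbf 1\{\Delta\ge0\}$. This proves the three properties.

**Case 2: $p<1/C_*$.** Here a plug-in estimate suffices. Since $\tilde\eta(X)$ is a probability vector, $C>C_*$. Thus $C_*=\log^2n/(\log\log n)^3$ and $\Gamma\asymp\log\log n$.

Set $v=2/C_*$ and $b=(v\Gamma/n)^a$. Apply Lemma 3 to a subsample of size of order $n$, so that $k\asymp v\Gamma/b^2$. Let $\check\eta$ be the vector of counts divided by $k$. By (4), every $\eta_j^b=\eta_j^b(X)$ is at most $v$.

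At most $v^{-2}$ classes have $\eta_j^b\ge v^2$. By (T1) with a moment of order $\Gamma$, their largest deviation $|\check\eta_j-\eta^b_j|$ has expectation at most $A(\sqrt{v\Gamma/k}+\Gamma/k)\le Ab$. Summing over the remaining classes gives
$$\sum_j\mathbb E(\check\eta_j-\eta_j^b)^4=\sum_j\Big(\frac{3(\eta_j^b)^2}{k^2}+\frac{\eta_j^b}{k^3}\Big)\le\frac{3v^2}{k^2}+\frac1{k^3}\le Ab^4 .$$
Hence $\|\check\eta-\eta(X)\|_\infty\le Ab$ with probability at least $1-\delta/2$. Since $\bar C\ge C_*$,
$$b\le A\Gamma^{4a}(n\log^2n)^{-a}\le A\Gamma^{(3-a)/2}\epsilon_{n,C}.$$
Therefore $\Omega=\mathbf 1\{\Delta_{q,c}(\check\eta)\ge0\}$ has the three properties. ∎

### B.3 Proof of Theorem 5(a)

Use the run of Appendix B.1 with $\ell=2$, so that $N\asymp\log n$ and $M\asymp r_n$. Let $\bar V$ be the coordinatewise projection of $V$ onto the cube $\{v:\|v-\tilde\eta(X)\|_\infty\le A_3r_n\}$. By (4), projection does not increase the distance to $\eta(X)$.

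Let $\hat R$ be the sum of two averages. The first is that of $\phi_q(\tilde\eta(X))$ over a fresh quarter of the sample. The second is that of
$$W\{\phi_q(\bar V)-\phi_q(\tilde\eta(X))\}$$
over the queries.

The expression in braces is bounded by $Ar_n$, and part 3 of Lemma 2 gives $\mathbb E\|V^\circ-\eta(X)\|_\infty\le AM/N$. By (5), the bias is at most
$$A\big(M/N+r_ne^{-2\sqrt N}\big)\le Ar_n/\log n .$$
The standard deviation is at most $A(n^{-1/2}+r_nn^{-1/30})=o(r_n/\log n)$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Two Lemmas

The first lemma is the usual moment matching bound.

**Lemma 4.** *Given $\theta$, let $y_1,\dots,y_k$ be independent Bernoulli variables with means $p+w_i\theta$, where $p\in[1/4,3/4]$ and $|w_i|\le w\le1/4$. Take two priors on $[-1,1]$ whose moments agree up to order $K\ge1$. If $kw^2\le K/200$, the two resulting laws of $(y_i)$ have total variation distance at most $e^{-K}$.*

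*Proof.* The likelihood ratio against $\theta=0$ is
$$\prod_i\Big(1+\theta w_i\frac{y_i-p}{p(1-p)}\Big).$$
Its expansion over subsets of $[k]$ is orthogonal. Terms of order at most $K$ cancel in the difference of the two mixtures, and higher moments differ by at most $2$. Since $1/(p(1-p))\le6$, the squared total variation distance is at most
$$\sum_{r>K}\frac{(6kw^2)^r}{r!}\le\sum_{r>K}e^{-2r}\le e^{-2K}.\qquad∎$$

A continuous regression function that crosses the boundary must place some mass in the band. We therefore need priors whose probabilities of crossing differ by a large *factor*.

**Lemma 5.** *Let $K\ge1$, $0<\zeta<1$, $t\ge3$ and $0<\lambda\le t^{-2}$. There are priors $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$, and a number $\beta\ge\frac13\zeta^{3/t}e^{-3K\lambda t}$, such that*
$$\nu_1(\{\lambda\})\ge\beta,\qquad\nu_1((0,1])\le(1+\zeta)\beta,\qquad\nu_0((0,1])\le\zeta\beta .$$

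*Proof.* Let $f$ be a real polynomial of degree at most $K$. Write $x=\|f\|_{[-1,0]}$ and $y=\|f\|_{[-1,1]}$ for its supremum norms. By (T4), $|f(z)|\le ye^{K|z|}$ for complex $z$.

Apply (T5) in the disc of radius $\lambda t^2\le1$. With $\tau=(4/\pi)\arctan(1/t)$, it gives
$$|f(\lambda)|\le x^{1-\tau}\big(ye^{K\lambda t^2}\big)^\tau .$$
Since $\tau/(1-\tau)\le3/t$, the weighted arithmetic–geometric mean inequality yields
$$|f(\lambda)|\le\Theta x+\zeta y,\qquad\text{where }\Theta=\big(e^{K\lambda t^2}/\zeta\big)^{3/t}.$$

Apply the Hahn–Banach theorem in $C[-1,0]\times C[-1,1]$, with the norm $\Theta\|\cdot\|+\zeta\|\cdot\|$. We obtain signed measures $\chi$ on $[-1,0]$ and $\chi'$ on $[-1,1]$, of norms at most $\Theta$ and $\zeta$, such that
$$f(\lambda)=\int f\,d\chi+\int f\,d\chi'$$
for all such $f$.

Let $\nu_1$ be $\beta$ times the sum of the unit mass at $\lambda$ and the negative parts of $\chi$ and $\chi'$. Let $\nu_0$ be $\beta$ times the sum of their positive parts. Taking $f=1$ shows that a single $\beta$ makes both into probability measures. It satisfies $\beta\ge1/(\Theta+2)\ge1/(3\Theta)$, and the three inequalities follow from the definitions. ∎

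### C.2 The Common Construction

Given a constant $\zeta_0>0$, choose a Lipschitz function $\psi:[0,1]^d\to[0,1]$ that vanishes on the boundary and equals one on a set of volume at least $1-\zeta_0$. We call this set the plateau.

Divide $[0,1]^d$ into $G=h^{-d}$ cubes of side $h$, and let $\psi_g$ be the rescaled copy of $\psi$ on cube $g$. If all $|\theta_g|\le1$, the function $M\sum_g\theta_g\psi_g$ has Hölder constant at most $AMh^{-\alpha}$. We choose $h\asymp M^{1/\alpha}$, with $1/h$ an integer, so that this constant is at most $L$.

In each application, $n^aM$ is polylogarithmic. Thus $n^{1/3}(\log n)^{-A}\le G=o(n)$, and $nh^d$ is at least a positive power of $n$. Unused classes have probability zero.

Each proof gives two priors on $\eta$ under which the laws of the sample have total variation distance $o(1)$. We then show that an estimator succeeding with probability at least $3/4$ would distinguish the priors with probability at least $3/4-o(1)$, which is impossible.

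### C.3 Proof of Theorem 2

Set $\zeta=\zeta_0=1/(128B)$, $K=\lceil\log n\rceil$ and $\lambda=\log(1/\delta)/(36K)$. Lemma 5 with $t=3$ gives priors with $\beta\ge\zeta\delta^{1/4}/3$. For small $\delta_0$, we have $\beta>32\delta$. Since $\delta\ge1/n$, we also have $G\beta\to\infty$.

Under prior $i\in\{0,1\}$, draw the $\theta_g$ independently from $\nu_i$, and put
$$\eta_1=\frac12-\frac{M\lambda}2+M\sum_g\theta_g\psi_g,\qquad\eta_2=1-\eta_1 .$$
Take $M=r_n/A$, with $A$ large enough that $2nh^dM^2\le K/200$.

With probability $1-o(1)$, each cube contains at most $2nh^d$ observations. Given the covariates, the labels in different cubes are independent. By Lemma 4, the two laws of the sample have total variation distance at most $Ge^{-K}+o(1)=o(1)$.

The margin is $\eta_1-1/2$. Let $\epsilon=M\lambda/4$, which has the order claimed. A cube with $\theta_g\le0$ has margin at most $-2\epsilon$ throughout. The plateau of a cube with $\theta_g=\lambda$ has margin $2\epsilon$. By Chebyshev's inequality, the following hold with probability $1-o(1)$.

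- Under prior $0$, at most a fraction $2\zeta\beta$ of the cubes have $\theta_g>0$. So $\mathrm{FP}_1$ and the band probability are both at most $2\zeta\beta$.
- Under prior $1$, at least a fraction $(1-\zeta)\beta$ have $\theta_g=\lambda$, and at most a fraction $(1+2\zeta)\beta$ have $\theta_g>0$. Since $\eta_2\ge1/4$, we get $\mathrm{FP}_1\ge\beta/8$. The band probability is at most $(1+2\zeta)\beta-(1-\zeta)^2\beta\le4\zeta\beta$.

A successful estimate is therefore at most $\beta/32+\delta<\beta/16$ under prior $0$, and at least $3\beta/32-\delta>\beta/16$ under prior $1$. This is the required contradiction. ∎

### C.4 Proof of Theorem 4

Theorem 2 covers $C=2$, so let $C\ge3$. Define
$$S=\min\{\lfloor(C-1)/2\rfloor,\lfloor\log^2n\rfloor\},\qquad\beta_0=\frac{e^{-6}}3,\qquad\zeta_0=\frac{\beta_0}{100B},\qquad\zeta=\frac{\zeta_0}S,$$
$$t=\log(1/\zeta),\qquad D=\big\lceil\sqrt{\beta_0S}/2\big\rceil,\qquad K=\Big\lceil\frac{2\log n}D+2t\Big\rceil,\qquad\lambda=\frac1{Kt}.$$
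Then $S\asymp\bar C$ and $t\asymp\Gamma$. Lemma 5 supplies $\nu_0,\nu_1$ with $\beta\ge\beta_0$.

**The priors.** Suppose that a polynomial approximates $(1-\beta)^{z_1+\dots+z_S}$ to within $\beta/4$ on $\{0,1\}^S$. Its symmetrization drops by at least $\beta/2$ between $0$ and $1$, and its values on $\{0,\dots,S\}$ lie in an interval of length $1+\beta/2$. By (T6), its degree is at least $\sqrt{\beta S}/2$, and hence at least $D$.

By (T7), there are laws $\sigma_0,\sigma_1$ on $\{0,1\}^S$ that have the same marginals on every set of fewer than $D$ coordinates, and under which the means of $(1-\beta)^{z_1+\dots+z_S}$ differ by at least $\beta/2$.

Under prior $i$, independently in each cube $g$, draw $z\sim\sigma_i$. Then draw independent $\theta_{g,j}\sim\nu_{z_j}$ for $j\le S$. Define
$$\eta_1=2p+\frac{M\lambda}2,\qquad\eta_{2j}=2p+M\sum_g\theta_{g,j}\psi_g,\qquad\eta_{2j+1}=3p-\eta_{2j},$$
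where $p\asymp1/S$ makes the probabilities sum to one. Take
$$M=\frac1A\Big(\frac K{nS}\Big)^a,$$
with $A$ large enough that $nh^dM^2/p\le K/200$. Note that $M=o(p)$.

**Bounding the total variation distance.** Condition on the covariates and on which of the sets $\{1\},\{2,3\},\dots,\{2S,2S+1\}$ contains each label. The law of this information does not depend on the parameters. With probability $1-o(1)$, every cube has at most $6pnh^d$ observations from each pair.

Within pair $j$ and cube $g$, the label equals $2j$ with probability $2/3+M\theta_{g,j}\psi_g(X)/(3p)$. By Lemma 4, the laws of these labels given $z_j=0$ and given $z_j=1$ are within $e^{-K}$ in total variation. We may therefore generate them as follows. With probability $1-e^{-K}$, draw from a law that does not depend on $z_j$. Otherwise, consult $z_j$ and draw from the corresponding residual law.

Make these choices independently for the $S$ pairs. If fewer than $D$ bits are consulted, the two priors give the same law. The total variation distance for one cube is thus at most
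$$(Se^{-K})^D\le e^{-KD/2}\le1/n,$$
where we used $\log S\le t\le K/2$. For the whole sample, it is at most $G/n+o(1)=o(1)$.

**Separating the targets.** On cube $g$, the margin of class $1$ is
$$\frac M2\Big(\frac\lambda2-\psi_g\max_j\theta_{g,j}\Big).$$
Let $\epsilon=M\lambda/8$. Call a cube *positive* if all $\theta_{g,j}\le0$, and *negative* if some $\theta_{g,j}=\lambda$. On the plateau, the margin is at least $2\epsilon$ in a positive cube and at most $-2\epsilon$ in a negative cube. A cube is of neither type with probability at most $S\zeta=\zeta_0$.

Let $u_i$ be the probability that a cube is positive under prior $i$. Given $z$, this probability is within $\zeta_0$ of $(1-\beta)^{z_1+\dots+z_S}$. Hence $|u_0-u_1|\ge\beta_0/2-2\zeta_0$.

With probability $1-o(1)$, the fraction of cubes of each type is within $\zeta_0$ of its mean. On this event, the band probability is at most $3\zeta_0$, and $\mathrm{FP}_1$ is within $4\zeta_0$ of $(1-\eta_1)u_i$.

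For $\delta_0\le\beta_0/25$, a successful estimate is then within
$$(4+3B)\zeta_0+\delta_0\le0.11\beta_0$$
of $(1-\eta_1)u_i$. Since $\eta_1\le1/2$, these two centers are at least $0.24\beta_0$ apart. Thus $(\epsilon,\delta_0)$ is $B$-unattainable.

Finally, $K\le At\log n/\sqrt S$, and so
$$\epsilon\ge\frac{(nS)^{-a}K^{a-1}}{At}\ge\frac{n^{-a}(\log n)^{a-1}S^{(1-3a)/2}}{At^2}\ge\frac{\epsilon_{n,C}}{A\Gamma^2}.\qquad∎$$

### C.5 Proof of Theorem 5(b)

Let $K=\lceil\log n\rceil$. By (T4) and (T7), there are two priors on $[-1,1]$ whose moments agree up to order $K$ and whose means of $|\theta|$ differ by at least $1/(AK)$.

Take $\zeta_0=1/2$, and set $\eta_1=1/2+M\sum_g\theta_g\psi_g$ and $\eta_2=1-\eta_1$, with independent $\theta_g$. Choose $M\asymp r_n$ as in Appendix C.3, so that the laws of the sample have total variation distance $o(1)$. The Bayes risk is
$$\frac12-M\Big(\int\psi\Big)\frac1G\sum_g|\theta_g| .$$
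The average has standard deviation at most $G^{-1/2}=o(1/K)$. Under the two priors, the Bayes risk therefore concentrates at values at least $M/(AK)\asymp r_n/\log n$ apart. ∎

## Appendix D: Standard Tools

**(T1)** If $Z$ is Poisson with mean $\lambda$ and $r\ge2$, then $\|Z-\lambda\|_r\le A(\sqrt{r\lambda}+r)$ for an absolute constant $A$ (Boucheron et al., 2013, Chapter 2).

**(T2)** Let $\hat\mu$ be the empirical distribution of $k$ independent draws from a law $\mu$ on $[C]$. Then $\|\hat\mu-\mu\|_\infty\le k^{-1/2}+\sqrt{x/(2k)}$ with probability at least $1-e^{-x}$ (Khim et al., 2020, Appendix B).

**(T3)** Let $(W_i,Z_i)_{i\le m}$ be i.i.d., and let $\mathcal F$ be a family of sets with at most $s$ traces on any $m$ points. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
$$\mathbb E\sup_{E\in\mathcal F}\Big|\frac1m\sum_iW_i\mathbf 1\{Z_i\in E\}-\mathbb E[W\mathbf 1\{Z\in E\}]\Big|\le2\sqrt{\frac{2\,\mathbb EW^2\log(2s)}m}.$$
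If $W\equiv1$ and $\mathcal F$ has VC dimension $V\ge1$, the left side is also at most $A\sqrt{V/m}$ (Boucheron et al., 2013, Chapters 11 and 13).

**(T4)** Two results of Bernstein (see DeVore and Lorentz, 1993). First, a polynomial $f$ of degree at most $K$ satisfies
$$|f(z)|\le\|f\|_{[-1,1]}\big(|z|+\sqrt{1+|z|^2}\big)^K\le\|f\|_{[-1,1]}\,e^{K|z|}$$
for all complex $z$. Second, for $K\ge1$, the uniform distance on $[-1,1]$ from $|x|$ to these polynomials is at least $1/(AK)$.

**(T5)** Let $0<\lambda<R$. If a polynomial satisfies $|f|\le x$ on $[-R,0]$ and $|f|\le y$ on the circle $|z|=R$, then
$$|f(\lambda)|\le x^{1-\tau}y^\tau,\qquad\tau=\frac4\pi\arctan\sqrt{\lambda/R}.$$
This is the two-constants theorem (Ransford, 1995, Section 4.3) for the slit disc. The harmonic measure $\tau$ is computed by mapping the slit disc to a half-disc with $z\mapsto\sqrt{z/R}$.

**(T6)** The average of a polynomial of degree $D$ over $\{z\in\{0,1\}^S:\sum_jz_j=i\}$ is a polynomial $g(i)$ of degree at most $D$, called its symmetrization. If $g(0),\dots,g(S)$ lie in an interval of length $x$, and $|g'|\ge y$ somewhere on $[0,S]$, then $\deg g\ge\sqrt{yS/(x+y)}$ (Nisan and Szegedy, 1994).

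**(T7)** Let a continuous function $f$ on a compact metric space be at uniform distance at least $x>0$ from a linear space of continuous functions that contains the constants. Then there are two probability measures that agree on this space and whose integrals of $f$ differ by at least $2x$. This follows from the Hahn–Banach theorem and the Jordan decomposition.
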